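# Shifting Objective on a Feasible Set: How Much of the Boost Survives?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The triple momentum method has rate factor $(1-1/\sqrt\kappa)^2\approx 1-2/\sqrt\kappa$ on smooth strongly convex problems. Its analysis through the shifted objective uses an interpolation condition that can fail when the objective is smooth and strongly convex only on a convex feasible set $C$. We ask how far beyond $C$ these assumptions must hold, and what is lost otherwise. A relative margin of order $1/\sqrt\kappa$ around $C$ turns out to be necessary and sufficient for the full rate. With a smaller margin, no deterministic first-order method has a rate factor below $1-1.98/\sqrt\kappa$ for large $\kappa$, even on a known product of simplices. Most of the speed-up nevertheless survives with no margin at all. Using a new three-point inequality, we show that a retuned projected scheme has rate factor $(1+\sqrt{3/(\kappa-1)})^{-1}\approx 1-\sqrt3/\sqrt\kappa$.

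## 1 Introduction

We study the constrained problem

$$\min_{x\in C} f(x), \tag{1}$$

where $C\subseteq\mathbb R^d$ is closed and convex with nonempty interior, and $f$ is $L$-smooth and $\mu$-strongly convex on $C$. The solution is $x^\star$, and $\kappa=L/\mu$.

For $C=\mathbb R^d$, Zhou, So and Cheng (2020) derived the triple momentum method (TM) and its generalization G-TM from the shifted objective

$$h(x)=f(x)-f(x^\star)-\langle\nabla f(x^\star),x-x^\star\rangle-\frac\mu2\|x-x^\star\|^2 .$$

Their proofs rest on the interpolation condition

$$h(x)-h(y)-\langle\nabla h(y),x-y\rangle\ge\frac{1}{2(L-\mu)}\|\nabla h(x)-\nabla h(y)\|^2. \tag{2}$$

They list as a limitation that (2) needs the assumptions on $f$ to hold on the whole space. Upadhyaya et al. (2026) have since extended the TM rate to constrained problems, keeping this global assumption. An objective that contains a logarithm or a matrix inverse, however, may have good constants only on $C$.

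This raises two questions. *How far outside $C$ must $f$ be well behaved for the boost to survive? How much survives if nothing is assumed outside $C$?* We say that $f$ has **margin** $\varepsilon\ge0$ if it is $L$-smooth and $\mu$-strongly convex on

$$C_\varepsilon=C+\varepsilon(C-C).$$

For large $\kappa$, we obtain the following answers.

| Margin | Best rate factor of a deterministic method |
|---|---|
| $\varepsilon\ge 3/\sqrt\kappa$ | exactly $(1-1/\sqrt\kappa)^2$ |
| $0\le\varepsilon\le10^{-5}/\sqrt\kappa$ | between $1-1.98/\sqrt\kappa$ and $\big(1+\sqrt{3/(\kappa-1)}\big)^{-1}$ |

The contributions are these:

- We prove a three-point inequality that replaces (2) on any convex set with nonempty interior.
- With this inequality, one feasible gradient and one projection per iteration give the rate factor $1-(c+o(1))/\sqrt\kappa$ with $c=\sqrt3$ at zero margin. The standard guarantee in this setting has $c=1$.
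- We show that $c=2$ is impossible at zero margin, even with unlimited computation on $C$. The limitation noted by Zhou, So and Cheng is therefore a property of the problem class.
- We determine the margin needed for the TM rate up to an absolute constant.

Section 2 gives the basic lemmas, and Section 3 the method for zero margin. Section 4 treats positive margins and states the lower bound. All proofs are in the appendices.

### 1.1 Notations and Definitions

Norms are Euclidean. For a convex set $\Omega$, the class $\mathcal F_{\mu,L}(\Omega)$ consists of the differentiable functions on $\Omega$ such that, for all $x,y\in\Omega$,

$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|,\qquad D_f(x,y)\triangleq f(x)-f(y)-\langle\nabla f(y),x-y\rangle\ge\frac\mu2\|x-y\|^2 .$$

It follows that $0\le D_h(x,y)\le\frac{L-\mu}2\|x-y\|^2$ on $\Omega$.

A method knows $C,\mu,L$ and an initial guess $x_0\in C$. It may query $(f(x),\nabla f(x))$ at any $x\in C_\varepsilon$. It has *rate factor* $\rho$ if its output after $K$ queries satisfies $\|\hat x-x^\star\|^2\le M_\kappa\rho^K\|x_0-x^\star\|^2$ for all $K$, $d$, $C$, $x_0$ and $f\in\mathcal F_{\mu,L}(C_\varepsilon)$, where $M_\kappa$ depends only on $\kappa$. Constants hidden in $O(\cdot)$ are absolute.

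### 1.2 Related Work

TM is due to Van Scoy et al. (2018), and the interpolation theory behind (2) to Taylor et al. (2017). Drori and Taylor (2022, Corollary 3) showed that on $\mathbb R^{2K+1}$, the worst-case ratio $\|\hat x-x^\star\|^2/\|x_0-x^\star\|^2$ of any deterministic $K$-query method is at least $\kappa^{-1/2}(1-1/\sqrt\kappa)^{2K}$. The Prox-ITEM and Prox-TMM methods of Upadhyaya et al. (2026) attain this rate factor on composite problems with $f\in\mathcal F_{\mu,L}(\mathbb R^d)$.

For $f\in\mathcal F_{\mu,L}(C)$, feasible schemes in the style of Auslender and Teboulle (2006) have $c=1$; see d'Aspremont et al. (2021, Chapter 4). The best constant we know from an analysis using only strong convexity and the descent lemma is $c=\sqrt2$; see Ushiyama (2025) and the work discussed there. Ushiyama's method evaluates gradients at extrapolated points, which may be infeasible.

The closest work is Drori (2018). He showed that (2) can fail on an open convex set, that it holds for nearby points, and that the local inequalities can be summed with weights along a segment. He also asked whether constrained functions have a different oracle complexity. Theorem 3 shows that they do in the strongly convex case. Lemma 1 develops his summation idea along a curved path.

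Our hard functions start from the smoothed maxima of affine functions used by Drori and Taylor (2022), and we use a resisting oracle (Nemirovski and Yudin, 1983). The new ingredient is a *nonconvex* set of dual weights.

## 2 The Shifted Objective on a Convex Set

In this section and in all proofs, we scale $f$ so that $L-\mu=1$. Let $f\in\mathcal F_{\mu,L}(\Omega)$ with $\Omega\supseteq C$, and write $\Delta=\nabla h(y)-\nabla h(x)$.

Suppose that $x,y,x+p\in\Omega$. Bounding $h(x+p)$ from below at $y$ and from above at $x$ gives

$$D_h(x,y)\ge\langle\Delta,p\rangle-\tfrac12\|p\|^2=\tfrac12\|\Delta\|^2-\tfrac12\|\Delta-p\|^2. \tag{3}$$

Condition (2) is the case $p=\Delta$. When $x+\Delta\notin\Omega$, we must use another test point and pay $\frac12\|\Delta-p\|^2$. The next lemma recovers much of this loss.

**Lemma 1 (Three-point interpolation).** *If $x,y,x+p\in\Omega$ and $\delta>0$, then*

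$$D_h(x,y)+\delta\langle\Delta,y-x\rangle\ge(1+2\delta)\Big(\langle\Delta,p\rangle-\tfrac12\|p\|^2\Big)+\frac{\|\Delta-p\|^2}{\ln(1+1/\delta)} .$$

**Remark 1.** The right side equals $(\frac12+\delta)\|\Delta\|^2$ minus a multiple of $\|\Delta-p\|^2$. That multiple tends to $1/2$ as $\delta\to0$, but it is already below $11/60$ at $\delta=1/10$. Taking $p=0$, dividing by $\delta$ and letting $\delta\to\infty$ recovers cocoercivity on convex sets (Pérez-Aros and Vilches, 2019).

We also need a constrained counterpart of the shifted mirror descent lemma of Zhou, So and Cheng. Put

$$\psi(x)=\langle\nabla f(x^\star),x-x^\star\rangle+\frac\mu2\|x-x^\star\|^2 .$$

Optimality of $x^\star$ gives $\psi(x)\ge\frac\mu2\|x-x^\star\|^2$ on $C$.

**Lemma 2 (Shifted projection).** *Let $z^+$ minimize $\langle\nabla f(y),x\rangle+\frac\alpha2\|x-z^-\|^2+\frac\mu2\|x-y\|^2$ over $x\in C$, and put $N=\alpha(z^--z^+)-\nabla h(y)$. For every $x\in C$,*

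$$\langle N,z^+-x\rangle\ge\langle\nabla\psi(z^+),z^+-x\rangle=\psi(z^+)-\psi(x)+\frac\mu2\|z^+-x\|^2 .$$

Both lemmas are proved in Appendix A.

## 3 Objectives without a Margin

Zhou, So and Cheng (2020, Appendix B.1) observed that Nesterov's method and TM are two tunings of one three-sequence scheme. We add a projection to that scheme, so that all iterates lie in $C$.

> **Algorithm 1: Projected G-TM**
>
> **Input:** $\alpha>0$, $\tau_x,\tau_y\in(0,1)$, $z_0=x_0\in C$ and iteration number $K$.
>
> **For** $k=0,\dots,K-1$:
>
> 1. $y_k=\tau_yz_k+(1-\tau_y)x_k$.
> 2. $z_{k+1}=\arg\min_{x\in C}\big\{\langle\nabla f(y_k),x\rangle+\frac\alpha2\|x-z_k\|^2+\frac\mu2\|x-y_k\|^2\big\}$.
> 3. $x_{k+1}=\tau_xz_{k+1}+(1-\tau_x)x_k$.
>
> **Output:** $z_K$.

**Design idea.** Let $G_k=\alpha(z_k-z_{k+1})$, which plays the role of the gradient. To compare $y_{k-1}$ with $y_k$, the TM analysis needs a test point close to $y_{k-1}-G_{k-1}+G_k$. This point puts negative weight on $z_{k+1}$, so it can leave $C$. The point $y_{k-1}-G_{k-1}$ only moves weight from $z_{k-1}$ to $z_k$, so it stays feasible. We apply Lemma 1 at the second point and use its logarithmic term to recover part of the contribution of $G_k$.

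**Theorem 1.** *Let $f\in\mathcal F_{\mu,L}(C)$ and $\kappa\ge16$. With*

$$\alpha=2\sqrt{\frac{\mu(L-\mu)}3},\qquad\tau_x=\frac{2\mu}{\alpha+2\mu},\qquad\tau_y=\frac{12\,\alpha}{11(L-\mu)},$$

*Algorithm 1 satisfies*

$$\|z_K-x^\star\|^2\le O(\kappa)\left(1+\sqrt{\frac3{\kappa-1}}\right)^{-K}\|x_0-x^\star\|^2 .$$

The proof, in Appendix B, gives a per-iteration contraction of a Lyapunov function. The leading term of the iteration complexity is $0.578\sqrt\kappa$ per unit decrease of $\ln\|z_K-x^\star\|^2$. The corresponding terms are $\sqrt\kappa$ for the standard feasible method and $0.5\sqrt\kappa$ for TM under global assumptions.

## 4 Objectives with a Margin

### 4.1 A Margin That Suffices

The infeasible test points above are not far from $C$. Tracking their location gives the following result, proved in Appendix C.

**Theorem 2.** *Let $\kappa\ge16$ and $f\in\mathcal F_{\mu,L}(C_\varepsilon)$ with $\varepsilon\ge3/\sqrt\kappa$. With the TM parameters*

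$$\alpha=\sqrt{L\mu}-\mu,\qquad\tau_x=\frac{2\sqrt\kappa-1}{\kappa},\qquad\tau_y=\frac1{\sqrt\kappa+1},$$

*Algorithm 1 satisfies $\|z_K-x^\star\|^2\le O(\kappa)(1-1/\sqrt\kappa)^{2K}\|x_0-x^\star\|^2$.*

With these parameters, Algorithm 1 is Prox-TMM. Theorem 2 localizes the guarantee of Upadhyaya et al. (2026, Theorem 2.4), and its proof follows their Lyapunov argument. The rate factor is optimal by the Drori–Taylor bound with $C=\mathbb R^d$.

### 4.2 The Tightness of the Margin

**Theorem 3.** *There is an absolute constant $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$, $K\ge1$ and $\varepsilon=10^{-5}/\sqrt\kappa$. There is a product of simplices $C$, containing $x_0=0$, such that for every deterministic method making $K$ queries in $C_\varepsilon$, some $f\in\mathcal F_{\mu,L}(C_\varepsilon)$ satisfies*

$$\|\hat x-x^\star\|^2\ge\frac12\left(1-\frac{1.98}{\sqrt\kappa}\right)^K\|x_0-x^\star\|^2>0 .$$

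The theorem also covers every smaller margin, including zero. Its bound exceeds the TM bound by a factor that grows exponentially in $K$. The hard function is strongly convex on all of $\mathbb R^d$ and has $\nabla f(x^\star)=0$. Only its smoothness fails outside $C_\varepsilon$.

**Construction idea.** The hard function is a chain of smoothed hinges whose scale decreases geometrically. Let $R$ be the ratio between a coordinate of $x^\star$ and the gradient that reveals it. To first order, a block with total hinge threshold $\theta$ and $j$ new coordinates must reduce the squared scale by the fraction $(\theta+j\mu R^2)/R$.

On $\mathbb R^d$, one uses $\theta=j=1$ for each query. The best $R$ then gives $2\sqrt\mu\approx2/\sqrt\kappa$. On $C$, we use two kinds of block, each of which absorbs two queries.

- A *bent* block has $j=2$ and $\theta\approx31/16<2$. It violates (2), but its kinks lie outside $C_\varepsilon$. The oracle uses it when the method takes a long step, because a short step could reveal both coordinates at once.
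- A *plain* block has $j=1$ and $\theta\approx25/8$. Its threshold is so high that a short step reveals nothing.

With $\mu R^2=19/16$, both blocks cost about $69/(16R)$. Per query, this is $\frac{69}{8\sqrt{19}}\sqrt\mu<1.98\sqrt\mu$. Appendix D gives the proof.

## 5 Conclusion

The shifted objective does not need assumptions on the whole space. It needs them on a relative neighborhood of the feasible set of size $\Theta(1/\sqrt\kappa)$, and no deterministic method attains the TM rate with less. Without any margin, the best constant $c$ in the rate factor $1-c/\sqrt\kappa$ lies between $\sqrt3$ and $1.98$ as $\kappa\to\infty$.

Several limitations remain. We do not determine the exact constant at zero margin, and we do not claim that either endpoint is sharp. The lower bound needs large $\kappa$ and high dimension, and its oracle adapts to the method, so it does not cover randomized methods. Whether BS-SVRG and BS-SAGA keep their rates at zero margin is also open.

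## A Proofs for Section 2

### A.1 Proof of Lemma 1

By continuity, we may assume that $x$, $y$ and $x+p$ are interior points of $\Omega$. For $t\in[0,1]$, put $\omega=t+\delta$, $b=\delta(1+\delta)$, and

$$\phi(t)=\frac{t(1-t)}{t+\delta}=1+2\delta-\omega-\frac b\omega,\qquad c(t)=x+t(y-x)+\phi(t)p .$$

Since $0\le\phi(t)\le1-t$, the path $c$ runs from $x$ to $y$ inside the triangle with vertices $x,y,x+p$.

The function $g(t)=\nabla h(c(t))$ is Lipschitz. For $t'$ close to $t$, we may apply (3) to $c(t),c(t')$ in both orders, with the gradient difference as test vector. Adding the two inequalities and letting $t'\to t$ gives $\langle g',c'\rangle\ge\|g'\|^2$ almost everywhere.

Integration by parts gives $D_h(x,y)=\int_0^1\langle g',c-x\rangle\,dt$. Moreover,

$$c-x+\delta(y-x)=\omega c'+(\phi-\omega\phi')p=\omega c'+\Big(1+2\delta-\frac{2b}\omega\Big)p .$$

Therefore

$$\begin{aligned}
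D_h(x,y)+\delta\langle\Delta,y-x\rangle
&\ge(1+2\delta)\langle\Delta,p\rangle+\int_0^1\Big(\omega\|g'\|^2-\frac{2b}\omega\langle g',p\rangle\Big)dt\\
&=(1+2\delta)\langle\Delta,p\rangle-b^2\|p\|^2\int_0^1\frac{dt}{\omega^3}+\int_0^1\omega\Big\|g'-\frac{bp}{\omega^2}\Big\|^2dt .
\end{aligned}$$

We have $b^2\int_0^1\omega^{-3}dt=\frac12+\delta$ and $b\int_0^1\omega^{-2}dt=1$. By Cauchy–Schwarz, the last integral is at least $\|\Delta-p\|^2$ divided by $\int_0^1\omega^{-1}dt=\ln(1+1/\delta)$. ∎

### A.2 Proof of Lemma 2

Up to a constant, the minimized function is $\langle\nabla h(y),x\rangle+\psi(x)+\frac\alpha2\|x-z^-\|^2$. Its optimality condition is the stated inequality. The equality holds because $\psi$ is quadratic with Hessian $\mu I$. ∎

## B Proof for Section 3 (Theorem 1)

In Appendices B and C, we translate so that $x^\star=0$. We write

$$\tau=\tau_x,\quad r=1-\tau,\quad g_k=\nabla h(y_k),\quad G_k=\alpha(z_k-z_{k+1}),\quad N_k=G_k-g_k .$$

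Eliminating $x_k$ from Algorithm 1 gives, for $k\ge1$,

$$y_k-ry_{k-1}=\tau z_k+r\tau_y(z_k-z_{k-1}). \tag{4}$$

The parameters of Theorem 1 satisfy

$$\tau=\tfrac32r\alpha,\qquad\alpha+2\mu=\alpha/r,\qquad\tau_y=\tfrac{12}{11}\alpha<1,\qquad r=(1+\sqrt{3\mu})^{-1}\ge0.69 .$$

With $v_k=\tau z_k$, it follows that

$$v_k=v_{k+1}+\tfrac32rG_k,\qquad y_k-ry_{k-1}=v_k-\tfrac{12}{11}rG_{k-1}. \tag{5}$$

Define the constants

$$\beta=\tfrac65-\tfrac6{55}r,\quad\gamma=\tfrac65-\tfrac{611}{660}r,\quad\chi=\tfrac35-\tfrac{391}{660}r,\quad\zeta=\alpha\big(\tfrac56r-\gamma\big),\quad\lambda=\tfrac{\alpha\tau}r-\zeta\mu .$$

For $0.69\le r\le1$, we have $1\le\beta\le\frac65$, $\gamma>0$, $\chi>0$, $0\le\zeta\le\tau$ and $\lambda\ge\alpha\tau$. The Lyapunov function is

$$T_k=S_k+\chi\|G_k\|^2+\frac\lambda2\|z_{k+1}\|^2,$$

where

$$S_k=\tilde h_k-\langle g_k,P_k\rangle+\tfrac35\|G_k\|^2,\qquad\tilde h_k=h(y_k)+\tfrac\tau{10}\langle g_k,y_k\rangle,\qquad P_k=\tfrac1{10}v_{k+1}+\beta G_k .$$

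**Feasible test points.** Set $x_{-1}=x_0$. Then $y_k$ is a convex combination of $z_k$ and $x_{k-1}$, with weight $\tau+r\tau_y=\frac{57}{22}r\alpha\ge\frac65\alpha$ on $z_k$. Hence both

$$y_k-G_k=y_k-\alpha z_k+\alpha z_{k+1}$$

and

$$y_k-P_k=y_k-\beta\alpha z_k+\big(\beta\alpha-\tfrac\tau{10}\big)z_{k+1}+\tfrac\tau{10}x^\star$$

are convex combinations of points of $C$.

**Contraction.** Let $k\ge1$. Apply Lemma 1 with $x=y_{k-1}$, $y=y_k$, $p=-G_{k-1}$ and $\delta=\frac1{10}$. Here $\Delta-p=g_k+N_{k-1}$. Using $\ln11<\frac{12}5$ and $\|\Delta-p\|^2\ge2\langle\Delta-p,G_k\rangle-\|G_k\|^2$, we get

$$D_h(y_{k-1},y_k)+\tfrac1{10}\langle g_k-g_{k-1},y_k-y_{k-1}\rangle\ge W,$$

where

$$W=-\tfrac65\langle g_k-g_{k-1},G_{k-1}\rangle-\tfrac35\|G_{k-1}\|^2+\tfrac56\langle g_k+N_{k-1},G_k\rangle-\tfrac5{12}\|G_k\|^2 .$$

Multiply this inequality by $r$ and add $\tau D_h(0,y_k)\ge0$. The identity

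$$r\langle g_k-g_{k-1},y_k-y_{k-1}\rangle=\langle g_k-rg_{k-1},y_k-ry_{k-1}\rangle-\tau\langle g_k,y_k\rangle+r\tau\langle g_{k-1},y_{k-1}\rangle$$

turns the result into

$$\tilde h_k-r\tilde h_{k-1}\le\big\langle\tfrac{11}{10}g_k-\tfrac r{10}g_{k-1},\,y_k-ry_{k-1}\big\rangle-rW .$$

When we substitute (5), the terms in $\langle g_k,G_{k-1}\rangle$ cancel. This leaves

$$\tilde h_k\le rS_{k-1}+\big\langle g_k,\tfrac{11}{10}v_k-\tfrac56rG_k\big\rangle+\tfrac5{12}r\|G_k\|^2-\tfrac56r\langle N_{k-1},G_k\rangle .$$

Since $\frac{11}{10}v_k-\frac56rG_k-P_k=v_{k+1}-\gamma G_k$, we have

$$S_k-rS_{k-1}\le\langle g_k,v_{k+1}-\gamma G_k\rangle+\big(\tfrac35+\tfrac5{12}r\big)\|G_k\|^2-\tfrac56r\langle N_{k-1},G_k\rangle .$$

Now use $g_k=G_k-N_k$ and $\langle G_k,v_{k+1}\rangle=\frac{\alpha\tau}2(\|z_k\|^2-\|z_{k+1}\|^2)-\frac34r\|G_k\|^2$. We obtain

$$S_k+\chi\|G_k\|^2-rS_{k-1}\le\frac{\alpha\tau}2\big(\|z_k\|^2-\|z_{k+1}\|^2\big)-Z, \tag{6}$$

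where

$$Z=\tau\langle N_k,z_{k+1}\rangle+\gamma\alpha\langle N_k,z_{k+1}-z_k\rangle+\tfrac56r\alpha\langle N_{k-1},z_k-z_{k+1}\rangle .$$

Apply Lemma 2 to each of the three terms of $Z$, and then use $\psi\ge\frac\mu2\|\cdot\|^2$ on $C$:

$$Z\ge(\tau-\zeta)\psi(z_{k+1})+\zeta\psi(z_k)+\frac{\tau\mu}2\|z_{k+1}\|^2\ge\frac{(2\tau-\zeta)\mu}2\|z_{k+1}\|^2+\frac{\zeta\mu}2\|z_k\|^2 .$$

Since $\alpha\tau+(2\tau-\zeta)\mu=\lambda$ and $\alpha\tau-\zeta\mu\le r\lambda$, inequality (6) gives

$$T_k\le r\Big(S_{k-1}+\frac\lambda2\|z_k\|^2\Big)\le rT_{k-1}.$$

**Lower bound on $T_k$.** Because $y_k-P_k\in C$,

$$h(y_k)-\langle g_k,P_k\rangle+\tfrac12\|P_k\|^2\ge h(y_k-P_k)\ge0 .$$

Also, $\langle g_k,y_k\rangle\ge0$ and $\frac\lambda2\|z_{k+1}\|^2\ge\frac13\|v_{k+1}\|^2$. Young's inequality gives

$$\tfrac12\|P_k\|^2\le\tfrac{51}{200}\|v_{k+1}\|^2+\tfrac{51}{100}\beta^2\|G_k\|^2 .$$

Finally, $\frac{51}{100}\beta^2\le\frac35+\chi$. Indeed, the left side is convex in $r$ and the right side is affine, so it suffices to check the endpoints. At $r=0$ the inequality reads $0.7344\le1.2$, and at $r=1$ it reads $\frac{1836}{3025}\le\frac{401}{660}$. Combining these estimates,

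$$T_k\ge\Big(\frac13-\frac{51}{200}\Big)\|v_{k+1}\|^2\ge\frac{\tau^2}{13}\|z_{k+1}\|^2 .$$

**Initial value.** We have $y_0=z_0$, so $h(y_0)\le\frac12\|z_0\|^2$ and $\|g_0\|=O(\|z_0\|)$. Lemma 2 gives $\langle N_0,z_1\rangle\ge0$, and hence

$$\alpha\|z_1\|\le\alpha\|z_0\|+\|g_0\|=O(\|z_0\|). \tag{7}$$

Since $\tau\le\frac32\alpha$ and $\lambda\le\frac32\alpha^2$, it follows that $T_0=O(\|z_0\|^2)$. Thus

$$\|z_K\|^2\le13\tau^{-2}r^{K-1}T_0=O(\kappa)\,r^K\|z_0\|^2 .\qquad∎$$

## C Proof for Section 4.1 (Theorem 2)

Put $b=\alpha+\mu=\sqrt\kappa/(\kappa-1)$. The TM parameters satisfy

$$\tau_y=\alpha,\qquad r=(\alpha/b)^2=(1-1/\sqrt\kappa)^2,\qquad\tau-r\mu=2\alpha,\qquad2b\le\varepsilon .$$

Define $H_k=\alpha z_k-bz_{k+1}$ and $\bar N_k=H_k-g_k$. Since $0\in C$, we have $H_k\in b(C-C)$. Equation (4) becomes $y_k-ry_{k-1}=2\alpha z_k-rH_{k-1}$.

The points $y_{k-1}+H_k-H_{k-1}$, $H_k$ and $y_k-H_k$ all lie in $C_\varepsilon$. The last inclusion gives

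$$U_k\triangleq h(y_k)-\langle g_k,H_k\rangle+\tfrac12\|H_k\|^2\ge h(y_k-H_k)\ge0 .$$

Apply (3) with $(x,y,p)=(y_{k-1},y_k,H_k-H_{k-1})$ and with $(x,y,p)=(0,y_k,H_k)$. Adding the results with weights $r$ and $1-r$ yields

$$U_k-rU_{k-1}\le2b\langle g_k,z_{k+1}\rangle+\|H_k\|^2-r\langle\bar N_{k-1},H_k\rangle .$$

Put $\nu_k=\langle\bar N_k,z_{k+1}\rangle$. The first two terms on the right sum to $rb^2\|z_k\|^2-b^2\|z_{k+1}\|^2-2b\nu_k$.

Lemma 2 says that $\langle\bar N_k-\nabla f(0),z_{k+1}-x\rangle\ge0$ for $x\in C$. Therefore

$$\nu_k\ge\langle\nabla f(0),z_{k+1}\rangle\ge0,\qquad\langle\bar N_{k-1},z_k-z_{k+1}\rangle\ge\langle\nabla f(0),z_k-z_{k+1}\rangle\ge-\nu_k .$$

As $H_k=b(z_k-z_{k+1})-\mu z_k$, we get $\langle\bar N_{k-1},H_k\rangle\ge-b\nu_k-b\nu_{k-1}$. Consequently,

$$U_k+b^2\|z_{k+1}\|^2+b\nu_k\le r\big(U_{k-1}+b^2\|z_k\|^2+b\nu_{k-1}\big).$$

Estimate (7) also holds for these parameters, so the left side at $k=0$ is $O(\|z_0\|^2)$. Since $b^{-2}\le\kappa$, the theorem follows. ∎

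## D Proofs for Section 4.2 (Theorem 3)

Here $L-\mu=1$, so $\mu=1/(\kappa-1)$, and the origin is the initial guess. Set

$$\eta=10^{-4},\quad R=\sqrt{\frac{19}{16\mu}},\quad q=\sqrt{1-\frac{69/16+4\eta}R},\quad n_0=\lceil K/2\rceil,\quad n=n_0+\lceil R\rceil .$$

Then $\varepsilon R\le\eta/2$. We take $\kappa_0$ so large that the $O(1/R)$ terms below are negligible compared with $\eta$. None of them depends on $K$ or on the block index.

### D.1 The instances

Fix an integer $J>2R^2(K+2)$, and define

$$P=\operatorname{conv}\{0,\ e_i,\ e_i+e_{ij}:1\le i,j\le J\}\subset\mathbb R^{J+J^2},\qquad C=[0,R]\times\prod_{t=1}^nRq^tP .$$

In the simplex $P$, we call coordinate $i$ a *parent* and the coordinates $ij$ its *children*. On $P$, a parent coordinate lies in $[0,1]$, and so does its difference with any of its children. Let $a_0$ be the coordinate of the factor $[0,R]$.

An instance consists of blocks $1,\dots,n+1$. Each block $t\le n$ has a parent coordinate $m_t$ in the factor $Rq^tP$ and one of two types.

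- If the block is *bent*, then $a_t$ is a chosen child of $m_t$.
- If the block is *plain*, then $a_t=m_t$.

The local coordinates of $x$ in block $t$ are

$$x^{(t)}=(\xi_0,\xi_1,\xi_2)=q^{1-t}(x_{a_{t-1}},x_{m_t},x_{a_t}).$$

Block $n+1$ uses only $\xi_0$. Let $s(\xi)=(R+4-\xi_1)/(R+5)$, and define the affine *pieces*

$$\begin{aligned}
A&=0,\\
E&=(1-\mu R)\xi_0-\mu qR\,\xi_1-q\xi_2-\tfrac{31}{16}-2\eta,\\
B&=E-q(\xi_1-\xi_2)+(1+2\eta)s-\eta,\\
M&=\tfrac12B+\tfrac18\big(q(\xi_1-\xi_2)+\eta-\tfrac14s\big),\\
E^\circ&=(1-\mu R)\xi_0-q\xi_2-\tfrac{25}8-3\eta,\\
E^\dagger&=(1-\mu R)\xi_0-2 .
\end{aligned}$$

The piece $B$ does not depend on $\xi_2$, and

$$8M=3B+E+\big(\tfrac34+2\eta\big)s. \tag{8}$$

Up to $O(1/R)$ in each coefficient,

$$\begin{gathered}
E\approx\xi_0-\xi_2-\tfrac{31}{16}-2\eta,\qquad B\approx\xi_0-\xi_1-\tfrac{15}{16}-\eta,\\
M\approx\tfrac12\xi_0-\tfrac38\xi_1-\tfrac18\xi_2-\tfrac12-\tfrac38\eta .
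\end{gathered} \tag{9}$$

Every piece $V$ satisfies

$$\nabla V\in[0,1]\times[-\tfrac32,0]\times[-q,0]. \tag{10}$$

A bent block has two *faces*, $\{A,M,E\}$ and $\{M,B,E\}$. A plain block has the single face $\{A,E^\circ\}$, and block $n+1$ has the single face $\{A,E^\dagger\}$. A *configuration* $w$ assigns to each block $t$ a probability vector $w_t$ whose support lies in a face. In particular, $A$ and $B$ are never mixed.

Put $V_t(x)=q^{2t-2}V(x^{(t)})$, and define

$$u_t(w)=\sum_Vw_{t,V}\nabla V_t,\qquad u(w)=-e_{a_0}+\sum_tu_t(w),$$

$$Q(x,w)=-x_{a_0}+\sum_{t,V}w_{t,V}V_t(x)-\tfrac12\|u(w)\|^2,\qquad f(x)=\frac\mu2\|x\|^2+\max_wQ(x,w).$$

Write $p=x-u(w)$, so that $\partial Q/\partial w_{t,V}=V_t(p)$. We call block $t$ *stationary* at $(x,w)$ if, in every face containing the support of $w_t$, the pieces in the support maximize $V_t(p)$. If $w$ maximizes $Q(x,\cdot)$ with some blocks held fixed, then all its other blocks are stationary.

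### D.2 Smoothness and the minimizer

**Lemma 3.** *Let $x\in C_\varepsilon$, and suppose that block $t$ is stationary at both $(x,w)$ and $(x,w')$. With $p=x-u(w)$ and $p'=x-u(w')$,*

$$\langle u_t(w)-u_t(w'),p-p'\rangle\ge0 .$$

*The inequality is strict if the two supports lie in no common face.*

*Proof.* Let $\xi,\pi,\pi'$ be the local coordinates of $x,p,p'$, and drop $t$ from the weights. The inner product is $q^{2t-2}$ times

$$I=\sum_V(w_V-w'_V)\big(V(\pi)-V(\pi')\big).$$

If the supports lie in a common face, stationarity gives $I\ge0$. Otherwise the block is bent, and by symmetry we may assume $w_A>0$ and $w'_B>0$.

On $C_\varepsilon$, we have $-\eta/2\le\xi_1\le R+\eta/2$ and $\xi_1-\xi_2\ge-\eta/2$. Only block $t$ acts on coordinate $m_t$, so (10) gives $\pi_1,\pi'_1\in[\xi_1,\xi_1+\frac32]$. Hence $s=s(\pi)$ and $s'=s(\pi')$ lie in $[\frac2{R+5},1]$, and $s\le2s'$.

The only other block acting on $a_t$ is block $t+1$. By (10), it can only decrease $\pi_2$. If $w_E=0$, then (9) gives $\pi_1-\pi_2\ge\frac14w_M+w_B-\frac\eta2-O(1/R)$. The definition of $M$ then yields

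$$8M(\pi)\ge4B(\pi)+\tfrac14w_M+w_B-\tfrac14s. \tag{11}$$

The same estimate holds for the primed quantities if $w'_E=0$.

Since $w_A>0$, stationarity gives $M(\pi)\le0$ and $E(\pi)\le0$.

- If $w_E>0$, then $E(\pi)=0$, and (8) gives $B(\pi)\le0$.
- If $w_E=0$, then (11) gives $16B(\pi)\le s-(1-w_A)\le w_As$.

Since $w'_B>0$, stationarity gives $M(\pi')\le B(\pi')$ and $E(\pi')\le B(\pi')$.

- If $w'_E>0$, then $E(\pi')=B(\pi')$, and (8) gives $16B(\pi')\ge3s'$.
- If $w'_E=0$, then (11) gives $16B(\pi')\ge3w'_B$.

In all cases, $16B(\pi)\le w_As$ and $16B(\pi')\ge3w'_Bs'$. Stationarity also gives

$$\sum_Vw_VV(\pi)=0,\qquad\sum_Vw'_VV(\pi)\le w'_BB(\pi),$$

$$\sum_Vw'_VV(\pi')=B(\pi'),\qquad\sum_Vw_VV(\pi')\le(1-w_A)B(\pi').$$

Therefore

$$I\ge w_AB(\pi')-w'_BB(\pi)\ge\frac{w_Aw'_B}{16}(3s'-s)>0.\qquad∎$$

**Lemma 4.** *Every instance belongs to $\mathcal F_{\mu,L}(C_\varepsilon)$. If $x\in C_\varepsilon$ and all blocks are stationary at $(x,w)$, then*

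$$f(x)=\frac\mu2\|x\|^2+Q(x,w),\qquad\nabla f(x)=\mu x+u(w). \tag{12}$$

*Proof.* Let all blocks be stationary at both $(x,w)$ and $(x,w')$. Summing Lemma 3 over the blocks gives $-\|u(w)-u(w')\|^2\ge0$. Thus $u(w)=u(w')$ and $p=p'$, and in each block the two supports lie in a common face. Since

$$Q(x,w)=-p_{a_0}+\sum_{t,V}w_{t,V}V_t(p)+\tfrac12\|u(w)\|^2,$$

stationarity implies $Q(x,w)=Q(x,w')$. We may take $w'$ to be any maximizer. So $w$ is a maximizer, and all maximizers have the same $u$.

For a choice $\sigma$ of one face per block, let $\Phi_\sigma(x)$ be the maximum of $Q(x,w)$ over configurations supported on these faces. This is the conjugate of a $1$-strongly convex function of $u$. It is therefore convex and $1$-smooth on $\mathbb R^d$, and its gradient is the maximizing $u$.

Put $\Phi=\max_\sigma\Phi_\sigma$, which is convex. At $x\in C_\varepsilon$, all active $\Phi_\sigma$ have the same gradient. Hence $\Phi$ is differentiable there, and (12) holds.

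If $x'\in C_\varepsilon$ is close enough to $x$, every $\sigma$ active at $x'$ is also active at $x$. Then $\|\nabla\Phi(x')-\nabla\Phi(x)\|\le\|x'-x\|$. Chaining this bound along segments shows that $\nabla\Phi$ is $1$-Lipschitz on $C_\varepsilon$. Since $f=\Phi+\frac\mu2\|\cdot\|^2$, the lemma follows. ∎

**Lemma 5.** *The minimizer has $x^\star_{a_0}=R$ and $x^\star_{m_t}=x^\star_{a_t}=Rq^t$ for $1\le t\le n$. Its other coordinates are zero.*

*Proof.* This point lies in $C$. Let $w$ put all the weight of each block on $E$, $E^\circ$ or $E^\dagger$, according to its type. Adding the gradients gives $u(w)=-\mu x^\star$, so $p$ has local coordinates $(1+\mu)(R,qR,qR)$.

Recall that $R(1-q^2)=\frac{69}{16}+4\eta$ and $\mu R^2=\frac{19}{16}$. Up to $O(1/R)$, the values at $p$ are

$$s=0,\qquad E=2\eta,\qquad B=\eta,\qquad M=\tfrac58\eta,\qquad E^\circ=\eta .$$

Also $E^\dagger>0$. All blocks are thus stationary, and (12) gives $\nabla f(x^\star)=0$. ∎

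### D.3 The resisting oracle

Call a coordinate in the factor $Rq^tP$ *small* at $x$ if its absolute value is at most $q^t/R$. For $x\in C_\varepsilon$, the absolute values of the parent coordinates in this factor sum to at most $2Rq^t$. The same is true of the children. So at most $2R^2$ parents and at most $2R^2$ children fail to be small. By the choice of $J$, given any $K+2$ points, some parent is small at all of them, and so is some child of any given parent.

**Lemma 6.** *Let $1\le t\le n$. Suppose that all blocks after $t$ have their weight on $A$, and that $a_t$ and all $m_j,a_j$ with $j>t$ are small at $x$. Then all blocks after $t$ are stationary.*

*Proof.* By (10), the local coordinates of $p$ in each such block satisfy $\pi_0\le1+1/R$ and $|\pi_1|,|\pi_2|\le1/R$. All pieces are nondecreasing in $\xi_0$. By (9), $M\le-\frac38\eta+O(1/R)<0$. The pieces $E,E^\circ,E^\dagger$ are negative as well. No condition on $B$ is needed, because $B$ shares no face with $A$. ∎

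*Proof of Theorem 3.* Add a dummy query if $K$ is odd, and divide the queries into $n_0$ rounds of two. At the start of round $t$, the blocks before $t$ have been fixed. Whenever the oracle chooses an index, it takes one that is small at all queries received so far, including the current one.

The oracle answers each query by (12), using a configuration that depends only on choices already made. We check that every block of this configuration is stationary in the final instance. By Lemma 4, all the answers are then correct. In round $t$, the blocks after $t$ are held at $A$. The index $a_t$ is chosen only after both queries have been received, so Lemma 6 covers those blocks.

*First query of round $t$.* Let $\hat w$ maximize $Q(x,\cdot)$ with all blocks from $t$ onward held at $A$. Put $\hat p=x-u(\hat w)$ and $\hat\pi_0=q^{1-t}\hat p_{a_{t-1}}$.

**Case I: $\hat\pi_0\le\frac{25}8+2\eta$.** Declare block $t$ plain, and answer using $\hat w$. The earlier blocks are stationary by maximality. The coordinate $a_t$ will be small at $x$, so $E^\circ(\hat p^{(t)})\le-\eta+1/R<0$. Thus block $t$ is stationary too.

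**Case II: $\hat\pi_0>\frac{25}8+2\eta$.** Declare block $t$ bent, and choose $m_t$. Let $w$ maximize $Q(x,\cdot)$ with block $t$ held at $B$ and the later blocks held at $A$. Answer using $w$. This does not require $a_t$, because $B$ does not depend on $\xi_2$. The earlier blocks are again stationary by maximality.

To check block $t$, put $v=\sum_{j<t}\big(u_j(w)-u_j(\hat w)\big)$, so that $p-\hat p=-v-\nabla B_t$. Summing Lemma 3 over $j<t$ gives

$$\langle v,\nabla B_t\rangle\le-\|v\|^2\le0 .$$

The only coordinate on which both $v$ and $\nabla B_t$ can be nonzero is $a_{t-1}$. There $\nabla B_t$ equals $q^{t-1}(1-\mu R)>0$, so $v_{a_{t-1}}\le0$. The local coordinates of $p$ therefore satisfy

$$\pi_0\ge\hat\pi_0-1>\tfrac{17}8+2\eta,\qquad\pi_1=1+O(1/R),\qquad\pi_2=O(1/R).$$

The function $B-M$ is increasing in $\xi_0$, and $B-E$ does not depend on $\xi_0$. By (9),

$$B(\pi)-M(\pi)\ge\tfrac38\eta-O(1/R)>0,\qquad B(\pi)-E(\pi)\ge\eta-O(1/R)>0 .$$

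The only face containing $B$ is $\{M,B,E\}$, so block $t$ is stationary.

*Second query of round $t$.* Choose $a_t$, which is a parent in Case I and a child of $m_t$ in Case II. Answer using a maximizer of $Q(x,\cdot)$ with the blocks after $t$ held at $A$. Blocks $1,\dots,t$ are stationary by maximality.

*The output.* We may assume $\hat x\in C$, since projecting onto $C$ does not increase the error. Make blocks $n_0+1,\dots,n$ bent, with indices that are small at all queries and at $\hat x$. By Lemma 5,

$$\|\hat x-x^\star\|^2\ge2\Big(R-\frac1R\Big)^2\sum_{t=n_0+1}^nq^{2t},\qquad0<\|x^\star\|^2\le\frac{2R^2}{1-q^2}.$$

Since $q^{2\lceil R\rceil}\le e^{-4}$ and $2n_0\le K+1$,

$$\frac{\|\hat x-x^\star\|^2}{\|x_0-x^\star\|^2}\ge(1-R^{-2})^2(1-e^{-4})\,q^{K+3}\ge\frac12q^K .$$

Finally,

$$q=1-\frac{69+64\eta}{8\sqrt{19}}\cdot\frac1{\sqrt\kappa}+O(1/\kappa),\qquad\frac{69+64\eta}{8\sqrt{19}}<1.979 .$$

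Hence $q\ge1-1.98/\sqrt\kappa$ for $\kappa\ge\kappa_0$. ∎
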